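# A 0.76-approximation algorithm for max hypergraph cut with limited unbalance

Claude

*Autonomous unpublished manuscript*

**Abstract** In *Max Hypergraph Cut with Limited Unbalance* (MHC-LU), the $m$ vertices of a hypergraph with nonnegative edge weights are to be split into two parts whose sizes differ by at most $u$, so that the edges meeting both parts have the largest possible weight. Xu, Yu, Zhang and Zhang (2014) obtained performance ratios ranging from 0.6271 at $u=0$ to 0.7524 at $u=m$, and asked whether the Lasserre hierarchy gives a significant improvement. We show that it does. We give a randomized polynomial time algorithm with expected ratio 0.76 for every feasible $u$ and edges of arbitrary sizes. This includes Max Hypergraph Bisection. When $u\geqslant0.865m$, which includes Max Set Splitting, the ratio is 0.8. The running time is a polynomial of very large degree.

**Keywords** max hypergraph cut with limited unbalance, hypergraph bisection, approximation algorithm, Lasserre hierarchy

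**MSC(2010)** 68W25, 90C22, 90C27

## 1 Introduction

Let $H=(V,E)$ be a hypergraph with $V=\{1,\ldots,m\}$ and nonnegative edge weights $\omega(S)$. A partition $V=V_1\cup V_2$ *cuts* an edge if the edge meets both parts. Given $u\geqslant0$, MHC-LU asks for a partition with $||V_1|-|V_2||\leqslant u$ whose cut edges have maximum total weight. We assume that a feasible partition exists, denote the optimum by $\omega^{\rm opt}$, and put $\tau=u/m$. The cases $\tau=0$ and $\tau=1$ are Max Hypergraph Bisection and Max Set Splitting.

For graphs, these two cases are Max Bisection and Max Cut, and intermediate values of $\tau$ were studied by Galbiati and Maffioli [7]. Goemans and Williamson [8] obtained the ratio 0.878 for Max Cut by semidefinite programming (SDP). Using the Lasserre hierarchy, Raghavendra and Tan [11] obtained 0.85 for Max Bisection, and Austrin et al. [3] raised this to 0.8776.

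For Max Set Splitting, Andersson and Engebretsen [2] proved the ratio 0.72 and Zhang et al. [14] proved 0.7499. For its generalization MAX NAE-SAT, the ratios 0.7977 of Zwick [15] and 0.8279 of Avidor et al. [4] were stated as conjectures; see [5]. Under the Unique Games Conjecture, the generic algorithm of Raghavendra [10] is essentially optimal for that problem, but this result neither evaluates the ratio nor covers a balance constraint. Deng [6] recently proved the ratio $5/6$ for MAX SAT, a different special case of MAX NAE-SAT.

For Max Hypergraph Bisection, Ageev and Sviridenko [1] obtained 0.5. Xu et al. [13] treated all $\tau$ and proved, for large $m$, the worst-case ratio 0.6271. Theirs are the best published guarantees for MHC-LU that we know of. They closed by asking whether the Lasserre hierarchy can do significantly better. We prove the following results, in which ratios refer to the expected weight of an output that is always feasible.

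- For every $\tau$, MHC-LU has a randomized polynomial time 0.76-approximation algorithm (Theorem 6.1). Thus our guarantee for exact bisections exceeds the guarantee of [13] for unconstrained partitions.
- For $\tau\geqslant0.865$, the ratio is 0.8 (Theorem 6.2). At $\tau=1$ this exceeds the value conjectured in [15], but not the one conjectured in [4].

Table 1 gives the comparison. We claim no improvement for graphs, and our algorithm is far slower than that of [13].

**Table 1** Performance ratios for MHC-LU

| $\tau$ | 0 | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| this paper, all edge sizes | 0.76 | 0.76 | 0.76 | 0.76 | 0.8 | 0.8 |
| [13], all edge sizes | 0.6271 | 0.7105 | 0.7130 | 0.7194 | 0.7353 | 0.7524 |
| [13], edge sizes at least 3 | 0.7042 | 0.7459 | 0.7495 | 0.7564 | 0.7656 | 0.7741 |

The algorithm is built from known components: the conditioning of [11], the threshold rounding with linear biases of [3], the hyperplane rounding of [8], the random flips of [2], and the pipage rounding of [1]. Bounding an edge through its separated pairs goes back to [2, 14], and a related quadratic estimate after random flips appears in [6].

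Our contribution is the analysis of large edges. From each edge we remove the vertices that, according to the relaxation, are seldom alone on their side. A removal loses little of the value of the edge, and the flip of the removed vertex compensates for it. The remaining vertices are pairwise far apart. For such pairs, threshold rounding separates with a probability that has a positive constant term, whatever the biases are. For large $\tau$ we also restore the removed vertices one at a time and measure what each contributes.

Section 2 gives the relaxation and the algorithm. Sections 3 and 4 bound the contribution of an edge under the two roundings, and Section 5 bounds the cost of restoring the balance. Section 6 derives the performance ratios. A technical lemma is proved in the Appendix.

## 2 An SDP relaxation of MHC-LU

We discard edges of size one and let $\Omega$ be the total weight of the others. We replace $u$ by the largest integer that is at most $\min\{u,m\}$ and has the parity of $m$. This leaves the feasible partitions unchanged. Put $\epsilon=10^{-6}$ and $R=\epsilon^{-6}$. We assume $m\geqslant2\epsilon^{-2}$, since smaller instances can be solved by enumeration.

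Encode a partition by $x\in\{-1,1\}^V$. For $|S|\leqslant22$, let $C_S(x)$ be the polynomial indicating that $x$ is not constant on $S$. For $|S|>22$, let $C_S=1$. The variable of the relaxation is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $2(R+22)$, taken modulo $x_i^2=1$:

$$\begin{aligned}
\omega^{\rm SDP}=\max\ &\sum_{S\in E}\omega(S)\,\widetilde{\mathbb E}[C_S]\\
\text{s.t. }\ &\widetilde{\mathbb E}[1]=1,\qquad\widetilde{\mathbb E}[Q^2]\geqslant0\quad\text{if }\deg Q\leqslant R+22,\\
&\Big|\widetilde{\mathbb E}\Big[\mathbf 1_A\sum_ix_i\Big]\Big|\leqslant u\,\widetilde{\mathbb E}[\mathbf 1_A].
\end{aligned}\tag{2.1}$$

Here $\mathbf 1_A$ ranges over the indicators of assignments to at most $R$ variables. This SDP has polynomial size, and evaluation at an optimal partition shows that $\omega^{\rm SDP}\geqslant\omega^{\rm opt}$. As is customary, we treat real computations as exact. The ratios we prove exceed the stated ones by at least $10^{-4}$, which leaves room for finite precision.

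Conditioning on $A$ replaces $\widetilde{\mathbb E}$ by $Q\mapsto\widetilde{\mathbb E}[\mathbf 1_AQ]/\widetilde{\mathbb E}[\mathbf 1_A]$. Since $\mathbf 1_A^2=\mathbf 1_A$, after conditioning on at most $R$ variables we still have a *local solution*. By this we mean consistent probability distributions on all sets of at most 22 variables, with positive semidefinite covariance matrix and with $|\sum_i\mu_i|\leqslant u$, where $\mu_i$ is the mean of $x_i$. We write $X_{ih}$ for the mean of $x_ix_h$, and

$$d_{ih}=\frac{1-X_{ih}}2,\qquad\sigma_i=\sqrt{1-\mu_i^2},\qquad\rho_{ih}=\frac{X_{ih}-\mu_i\mu_h}{\sigma_i\sigma_h}.$$

Let $\Phi$ be the standard normal distribution function, and let $c=\sqrt{0.815}$.

**SDP-algorithm for MHC-LU.**

**Step 1.** Solve (2.1). If $u\geqslant0.864m$, go to Step 4.

**Step 2.** Choose a number uniformly from $\{0,\ldots,R-1\}$, and repeat the following that many times: pick a uniformly random vertex, sample its value from its current marginal, and condition on that value. Then *smooth* every local distribution by flipping each variable independently with probability $\epsilon$.

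**Step 3.** Sample a centered Gaussian vector $G$ with covariance matrix $(\rho_{ih})$. Put $t_i=\Phi^{-1}((1+c\mu_i)/2)$, $s_i=\operatorname{sgn}(G_i+t_i)$ and $\kappa=0.8$. Go to Step 5.

**Step 4.** Sample a centered Gaussian vector $G$ with covariance matrix $(X_{ih})$. Put $s_i=\operatorname{sgn}G_i$ and $\kappa=0.864$.

**Step 5.** Put $Y=\kappa\sum_is_i$ and $\delta=(|Y|-u)_+/(|Y|+m)$. Let $y_i=(1-\delta)\kappa s_i-\delta\operatorname{sgn}Y$, so that $|\sum_iy_i|\leqslant u$.

**Step 6.** Round $y$ to a partition by Lemma 2.1.

Smoothing multiplies the means by $1-2\epsilon$ and replaces the covariance matrix $\Sigma$ by $(1-2\epsilon)^2\Sigma+4\epsilon(1-\epsilon)I$. Step 3 therefore receives a local solution with $\sigma_i^2\geqslant2\epsilon$ and with $|\rho_{ih}|<1$ for $i\ne h$.

For $y\in[-1,1]^V$, let $f(y)$ be the expected cut weight when the vertices receive independent signs with means $y_i$. The next lemma is the pipage rounding of [1].

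**Lemma 2.1.** *If $|\sum_iy_i|\leqslant u$, then a feasible partition of weight at least $f(y)$ can be found in polynomial time. In particular, $\omega^{\rm opt}\geqslant f(0)\geqslant\Omega/2$.*

*Proof.* The function $1-\prod_{i\in S}\frac{1+y_i}2-\prod_{i\in S}\frac{1-y_i}2$ is convex when one coordinate is increased and another is decreased by the same amount. So, while two coordinates lie in $(-1,1)$, we can move one of them to $\pm1$ without changing $\sum_iy_i$ or decreasing $f$. If one fractional coordinate remains, $f$ is affine in it, and both of its endpoints are feasible because $u\equiv m\pmod 2$. □

We now fix the notation for a single edge. Let $z(J)$ be the mean of $C_J$ in the local solution being rounded. For $3\leqslant|J|\leqslant22$ and $i\in J$, let $\ell_i(J)$ be the probability that $i$ is *alone* in $J$, meaning that $x_i$ differs from every other variable of $J$. These events are disjoint, and a nonconstant assignment separates at least $|J|-1$ pairs. Hence

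$$z(J\setminus\{i\})=z(J)-\ell_i(J),\qquad d_{ih}\geqslant\ell_i(J)+\ell_h(J),\qquad\sum_{i<h\in J}d_{ih}\geqslant(|J|-1)z(J).\tag{2.2}$$

Put $p=(1-\kappa)/2$, $q=(1+\kappa)/2$ and $P_{ih}=\Pr[s_i\ne s_h]$. Let $F(J)$ be the probability that the signs on $J$ are all equal after each $s_i$ is flipped independently with probability $p$. Then $\mathbb E f(\kappa s)=\sum_S\omega(S)(1-F(S))$. Conditioning on $s$ gives

$$F(J)\leqslant q^{|J|}+p^{|J|},\qquad F(J\cup\{i\})\leqslant qF(J)\quad(i\notin J),\tag{2.3}$$

$$1-F(\{i,h\})=2pq+\kappa^2P_{ih},\qquad F(J)=pq+\kappa^2\Big(1-\frac12\sum_{i<h\in J}P_{ih}\Big)\quad(|J|=3).\tag{2.4}$$

We shall also use the function $\eta_B(\alpha)=B\sin\alpha-2\alpha/\pi$ on $[0,\pi/2]$. For $B>2/\pi$ it increases until $\cos\alpha=2/(\pi B)$ and then decreases. Evaluating it at that point gives Table 2.

**Table 2** Upper bounds on $\eta_B$

| $B$ | 0.71 | 0.726 | 0.76 | 0.878 | 1.072 | 1.188 |
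|---|---|---|---|---|---|---|
| $\max\eta_B$ | 0.0224 | 0.0298 | 0.0473 | 0.1211 | 0.2674 | 0.3631 |

## 3 Bound on the expected contribution of an edge by Step 3

In this section $\kappa=0.8$, $p=0.1$ and $q=0.9$. We need two estimates for a pair of vertices. Their proof is in the Appendix.

**Lemma 3.1.** *For distinct vertices $i,h$, Step 3 satisfies*

(a) $P_{ih}\geqslant0.077+0.76\,d_{ih}$ *whenever* $d_{ih}\geqslant2/15$;

(b) $\mathbb E[s_is_h]\leqslant0.374+1.188X_{ih}$.

The restriction in (a) cannot be dropped, since nearly identical variables are almost never separated. The following proof removes vertices until the restriction is met.

**Theorem 3.2.** *After Step 3, every edge $S$ satisfies $1-F(S)\geqslant0.7602\,z(S)$.*

*Proof.* Write $k=|S|$ and $z=z(S)$. If $S=\{i,h\}$, then Lemma 3.1(b) gives

$$1-F(S)=\frac{1-0.64\,\mathbb E[s_is_h]}2\geqslant\frac{0.76064-0.76032X_{ih}}2\geqslant0.7602z.$$

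Now let $k\geqslant3$. By concavity, $1-q^k\geqslant(1-q^{15})\min\{1,k/15\}$. Since $1-q^{15}>0.794$ and $p^k\leqslant0.001$, the first inequality of (2.3) proves the claim when $z\leqslant k/15$. We may therefore assume $z>k/15$, and in particular $k\leqslant14$.

Start with $J=S$. While $|J|\geqslant4$ and some $i\in J$ has $\ell_i(J)<1/15$, remove one such vertex. For the final set $J$, put $j=|J|$, $n=k-j$ and $L=z(J)$. By (2.2) and (2.3),

$$L\geqslant z-n/15>j/15,\qquad F(S)\leqslant q^nF(J).\tag{3.1}$$

It suffices to show that $F(S)\leqslant0.2398+0.7602(1-z)$.

**Case 1.** $j=3$. We claim that

$$\frac12\sum_{i<h\in J}P_{ih}\geqslant0.077+0.76(L-1/15).$$

If every $\ell_i(J)$ is at least $1/15$, Lemma 3.1(a) applies to all three pairs, and the left side is at least $0.1155+0.76L$. Otherwise, (2.2) gives a pair with $d_{ih}>L-1/15>2/15$. The left side is the probability that $s$ is not constant on $J$, so it is at least $P_{ih}$, and the claim follows again.

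By (2.4), $F(J)\leqslant0.2268+0.4864(1-L)$. Then (3.1) gives

$$F(S)\leqslant0.9^n(0.2268+0.0325n)+0.4864(1-z).$$

The first term is largest at $n=3$, where it is less than $0.237$.

**Case 2.** $j\geqslant4$. Every pair in $J$ now has $d_{ih}\geqslant2/15$. Suppose that $s$ has $r$ positive entries on $J$, and let $U=r(j-r)$ be the number of separated pairs. The conditional probability that $J$ is not cut after the flips is

$$q^rp^{j-r}+p^rq^{j-r}=2(pq)^{j/2}\cosh\Big(\sqrt{j^2/4-U}\,\ln\frac qp\Big).$$

The power series of $\cosh$ shows that this is convex in $U$. Its value at $U=0$ is $A_j=q^j+p^j$. Its value $B_j$ at $U=\lfloor j^2/4\rfloor$ is $2(pq)^{j/2}$ for even $j$ and $(pq)^{(j-1)/2}$ for odd $j$. By Lemma 3.1(a) and (2.2),

$$\mathbb EU\geqslant\binom j2\Big(0.077+\frac{1.52L}j\Big).$$

Put $\gamma_j=\binom j2/\lfloor j^2/4\rfloor$. Bounding the convex function by its chord, we get

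$$F(J)\leqslant A_j-(A_j-B_j)\gamma_j\Big(0.077+\frac{1.52L}j\Big)=:a_j+b_j(1-L).$$

Table 3 bounds $a_j$. Its last column uses $\gamma_j\geqslant9/5$, $A_j\leqslant A_{10}$, $B_j\leqslant B_{10}$ and $j\leqslant14$.

**Table 3** Upper bounds on $a_j$

| $j$ | 4 | 5 | 6 | 7 | 8 | 9 | 10–14 |
|---|---|---|---|---|---|---|---|
| $\gamma_j$ | 3/2 | 5/3 | 5/3 | 7/4 | 7/4 | 9/5 | $\geqslant9/5$ |
| $a_j$ | 0.2175 | 0.2207 | 0.2397 | 0.2325 | 0.2295 | 0.2160 | 0.2323 |

Also $b_4=0.3648$, and $b_j\leqslant2A_5\cdot1.52/5<0.36$ for $j\geqslant5$. Thus

$$F(S)\leqslant0.9^n(0.2398+0.365n/15)+0.365(1-z).$$

The first term is at most $0.2398$, because $0.365/15<0.2398/9$ and $0.9^{-n}\geqslant1+n/9$. □

## 4 Bound on the expected contribution of an edge by Step 4

In this section $\kappa=0.864$, $p=0.068$ and $q=0.932$. By [8], $P_{ih}=g(d_{ih})$, where $g(d)=\arccos(1-2d)/\pi$.

**Lemma 4.1.** *On $[0,1]$ we have $g(d)\geqslant0.878d$ and $g(d)\geqslant1.072d-0.1697$. Moreover, $g(d)\geqslant0.1216+0.726d$ for $d\geqslant0.074$, and $g(d)\geqslant0.1337+0.71d$ for $d\geqslant0.1$.*

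*Proof.* For $d=(1+\sin\alpha)/2\geqslant1/2$ we have $g(d)-Bd=(1-B-\eta_B(\alpha))/2$, and Table 2 applies. On $[0,1/2]$ the function $g$ is concave, so it remains to check the left endpoints. These give $g(0)=0$, $g(0.074)>0.17538$ and $g(0.1)>0.2048$. □

Fix an edge $S$ of size $k$ with $3\leqslant k\leqslant22$. Repeatedly remove a vertex that is least likely to be alone in the current set, until three vertices remain. Number the vertices so that the successive sets are $J_j=\{1,\ldots,j\}$ for $j=k,\ldots,3$, and put $\ell_j=\ell_j(J_j)$ for $j\geqslant4$. Removing a vertex can only increase the probability that another vertex is alone. Hence, for $k\geqslant4$,

$$\ell_4\geqslant\cdots\geqslant\ell_k,\qquad d_{12},d_{13},d_{23}\geqslant2\ell_4.\tag{4.1}$$

We first bound how well $G_j$ can be predicted from its predecessors. Let $\widehat G_j$ be the $L^2$ projection of $G_j$ onto the cone of nonnegative combinations of $G_1,\ldots,G_{j-1}$, and let $\varrho_j$ be its standard deviation. Define

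$$\lambda_j=\frac{4(j+1)\sqrt{3(j-1)}}{(2j-1)^{3/2}}.$$

This sequence decreases for $j\geqslant4$, since its logarithmic derivative has the sign of $7-5j$.

**Lemma 4.2.** *For $4\leqslant j\leqslant k$, we have $\varrho_j\leqslant16/(9\sqrt3)-\lambda_j\ell_j$.*

*Proof.* Write $\ell=\ell_j\leqslant1/j$ and $v=1-4\ell\in[0,1]$. The vectors $G$ and $x$ have the same second moments. So $1-\varrho_j^2$ is the minimum, over $\beta_i\geqslant0$, of the mean square of $1-\sum_{i<j}\beta_ix_ix_j$.

Put $B=\sum_i\beta_i$. This variable equals $1+B$ when $j$ is alone in $J_j$, and equals $1-B+2\beta_i$ when $i<j$ is alone. It is always at least $1-B$. Each vertex is alone with probability at least $\ell$, so by convexity the mean square is at least

$$\ell(1+B)^2+\ell(j-1)\Big(1-B+\frac{2B}{j-1}\Big)^2+(1-j\ell)(1-B)_+^2.$$

This function of $B$ is convex and differentiable. For $B\leqslant1$ it equals $1-2vB+B^2(1+(j-2)v)/(j-1)$, whose stationary point lies in $[0,1]$. Therefore

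$$\varrho_j\leqslant v\sqrt{\frac{j-1}{1+(j-2)v}}.$$

The right side is concave in $v$. Its tangent at $v=2/3$ is $r_j-\lambda_j\ell$, where

$$r_j^2=\frac{(j-1)(5j-1)^2}{3(2j-1)^3}\leqslant\frac{256}{243}.$$

The last step is the AM–GM inequality for $6(j-1)$, $5j-1$ and $5j-1$. □

Put $N_j=F(J_j)/q^j$. By (2.3), this sequence is nonincreasing. The next lemma bounds its decrease.

**Lemma 4.3.** *Let $a\geqslant\sqrt{\ln2}$, $N=2\Phi(-a)$ and $\chi=e^{-a^2}/(\pi N)$. If $4\leqslant j\leqslant k$ and $N_{j-1}\geqslant N$, then*

$$N_j\leqslant N_{j-1}\exp\Big(-\frac\kappa q\Big[\frac N4+\chi\big(1-\sqrt2\varrho_j\big)\Big]\Big).$$

*Proof.* By symmetry, $N_j=2\mathbb Ew_j$, where

$$w_j=\prod_{i\leqslant j}\frac{p+\kappa\mathbf 1[G_i>0]}q\in[0,1].$$

Slepian's inequality [12] states that, for a centered Gaussian vector with fixed variances, increasing the covariances cannot decrease the probability that all coordinates are positive. Expanding the product shows that the same holds for $\mathbb Ew_j$.

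Write $\varrho=\varrho_j$ and $\widehat G_j=\varrho Z$, with $Z$ standard normal in the span of $G_1,\ldots,G_{j-1}$. The projection satisfies $\operatorname{Cov}(G_j-\widehat G_j,G_i)\leqslant0$ for $i<j$. For an upper bound we may therefore replace $G_j$ by $G'=\varrho Z+\sqrt{1-\varrho^2}Z'$, where $Z'$ is an independent standard normal. This gives

$$N_j\leqslant N_{j-1}-\frac{2\kappa}q\,\mathbb E\big[w_{j-1}\Pr(G'<0\mid Z)\big].$$

The weight $w_{j-1}N/N_{j-1}$ takes values in $[0,1]$ and has mean $\Phi(-a)$. Since $\Pr(G'<0\mid Z)$ is nonincreasing in $Z$, its expectation against such a weight is smallest for the weight $\mathbf 1[Z>a]$. Hence

$$N_j\leqslant N_{j-1}\Big(1-\frac{\kappa\Delta(\varrho)}{qN}\Big),\qquad\Delta(\varrho)=2\Pr[Z>a,\ G'<0].$$

At $\varrho=1/\sqrt2$ we have $\Delta=2\int_a^\infty\Phi(-t)\,d\Phi(t)=N^2/4$. The derivative of a bivariate normal distribution function with respect to the correlation is its density [9]. So, with $b=1-\varrho^2$,

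$$-\Delta'(\varrho)=\frac{e^{-a^2/(2b)}}{\pi\sqrt b}.$$

This expression increases in $b$ up to $a^2>1/2$ and then decreases. Because $a^2\geqslant\ln2$, its value at $b=1$ is at least its value $\sqrt2e^{-a^2}/\pi$ at $b=1/2$. Thus it is at most that value for $b\leqslant1/2$, and at least that value for $1/2\leqslant b\leqslant1$. It follows that $\Delta$ lies above its tangent at $1/\sqrt2$:

$$\Delta(\varrho)\geqslant N^2/4+(1-\sqrt2\varrho)\,e^{-a^2}/\pi.$$

The lemma now follows from $1-t\leqslant e^{-t}$. □

**Theorem 4.4.** *After Step 4, every edge $S$ satisfies $1-F(S)\geqslant0.8001\,z(S)$.*

*Proof.* Write $k=|S|$ and $z=z(S)$. For $k=2$, (2.4) and Lemma 4.1 give $1-F(S)\geqslant2pq+\kappa^2(1.072z-0.1697)\geqslant0.8002z$. For $k\geqslant23$, (2.3) gives $F(S)<0.198$.

For the other sizes, put $n=k-3$ and $W=\sum_{j=4}^k\ell_j$, so that $z(J_3)=z-W$. We show that $F(S)\leqslant0.1999+0.8001(1-z)$. By (2.2), (2.4), (4.1) and Lemma 4.1,

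$$F(J_3)\leqslant\begin{cases}0.1545+0.6555(W+1-z)&\text{always},\\0.1318+0.5420(W+1-z)&\text{if }\ell_4\geqslant0.037,\\0.1302+0.5301(W+1-z)&\text{if }\ell_4\geqslant0.05.\end{cases}\tag{4.2}$$

The first line settles $k=3$.

**Case 1.** $\ell_4<0.05$. We use $F(S)\leqslant q^nF(J_3)$, $W\leqslant n\ell_4$, and the first or second line of (4.2). The sequences

$$q^n(0.1545+0.6555\cdot0.037n)\quad\text{and}\quad q^n(0.1318+0.542\cdot0.05n)$$

are largest at $n=8$ and $n=9$, respectively. Both maxima are less than $0.1994$.

**Case 2.** $\ell_4\geqslant0.05$. We may assume $F(S)>0.1999$. Since $F(J_3)\leqslant0.6603$ and $0.6603q^{17}<0.1999$, this forces $k\leqslant19$. It also gives $N_j>0.1999/q^k$ for $3\leqslant j\leqslant k$.

Choose $a$ from Table 4. In each row $N=2\Phi(-a)<0.1999/q^k$, so Lemma 4.3 applies at every step. By Lemma 4.2,

$$1-\sqrt2\varrho_j\geqslant\sqrt2\lambda_j\ell_j-0.4516.$$

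Both $\lambda_j$ and $\ell_j$ are nonincreasing. Chebyshev's sum inequality therefore gives $\sum_j\lambda_j\ell_j\geqslant\bar\lambda W$, where $\bar\lambda$ is the average of $\lambda_4,\ldots,\lambda_k$. Consequently

$$F(S)\leqslant F(J_3)\min\{1,e^{nD-KW}\},\tag{4.3}$$

for any $K\leqslant\sqrt2(\kappa/q)\chi\bar\lambda$ and $D\geqslant(\kappa/q)(0.4516\chi-N/4)+\ln q$. Table 4 lists such values, together with a lower bound on

$$\Gamma=1-\frac{0.652K}{2.652}-\ln\frac{2.652}K.$$

**Table 4** Parameters for Case 2 ($N$ and $\chi$ are rounded to five places)

| $k$ | $a$ | $N$ | $\chi$ | $\bar\lambda\geqslant$ | $K$ | $D$ | $\Gamma\geqslant$ |
|---|---|---|---|---|---|---|---|
| 4, 5 | 1.12 | 0.26271 | 0.34561 | 3.159 | 1.431 | 0.0135 | 0.031 |
| 6 | 1.03 | 0.30301 | 0.36362 | 3.097 | 1.476 | 0.0117 | 0.051 |
| 7 | 0.98 | 0.32709 | 0.37247 | 3.046 | 1.487 | 0.0098 | 0.055 |
| 8, 9 | 0.94 | 0.34722 | 0.37888 | 2.970 | 1.475 | 0.0078 | 0.050 |
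| 10–19 | 0.84 | 0.40091 | 0.39207 | 2.755 | 1.416 | 0.0009 | 0.024 |

In every row $nD\leqslant\Gamma$. The tangent to the logarithm at $2.652/K$ then gives

$$\ln(0.652+2.652W)\leqslant KW-\Gamma\leqslant KW-nD.$$

Since $0.1302+0.5301W\leqslant0.1999(0.652+2.652W)$, inequalities (4.2) and (4.3) yield $F(S)\leqslant0.1999+0.5301(1-z)$. □

## 5 Bounding the loss in Step 5

After Step 4 we have $|Y|\leqslant0.864m\leqslant u$, so $y=\kappa s$. After Step 3 we use the correlation argument of [3, 11].

**Lemma 5.1.** *If Steps 2 and 3 are executed, then $\mathbb Ef(y)\geqslant\mathbb Ef(\kappa s)-\epsilon\Omega$.*

*Proof.* Independent signs with means $y_i$ can be obtained from independent signs with means $\kappa s_i$ by resetting each to $-\operatorname{sgn}Y$ with probability $\delta$. A cut edge stays cut if one chosen vertex of sign $\operatorname{sgn}Y$ is not reset. Hence $f(y)\geqslant f(\kappa s)-\delta\Omega$, and it suffices to prove $\mathbb E\delta\leqslant\epsilon$.

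Let $\Sigma$ be the current covariance matrix during Step 2. If $\Sigma_{hh}>0$, conditioning on $x_h$ lowers the variance of $x_i$ by $\Sigma_{ih}^2/\Sigma_{hh}\geqslant\Sigma_{ih}^2$ in expectation. If $\Sigma_{hh}=0$, then $\Sigma_{ih}=0$. The average variance can drop by at most 1 over $R$ conditionings. So, just before smoothing,

$$\mathbb E\Big[m^{-2}\sum_{i,h}\Sigma_{ih}^2\Big]\leqslant1/R=\epsilon^6.$$

After smoothing, $|\rho_{ih}|\leqslant|\Sigma_{ih}|/(2\epsilon)$ for $i\ne h$. By the Cauchy–Schwarz inequality,

$$\mathbb E\Big[m^{-2}\sum_{i,h}|\rho_{ih}|\Big]\leqslant1/m+\epsilon^2/2\leqslant\epsilon^2.$$

Now fix the outcome of Step 2. The mean of $Y$ is $\kappa c\sum_i\mu_i\in[-u,u]$, so $m\delta$ is at most the deviation of $Y$ from its mean. Formula (A.1) gives $|\operatorname{Cov}(s_i,s_h)|\leqslant|\rho_{ih}|$, so $\operatorname{Var}Y\leqslant\sum_{i,h}|\rho_{ih}|$. Averaging over Step 2 gives $\mathbb E\delta^2\leqslant\epsilon^2$. □

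## 6 The quality of the SDP approximation algorithm

**Theorem 6.1.** *On every feasible instance of MHC-LU, the algorithm runs in polynomial time and returns a partition with $||V_1|-|V_2||\leqslant u$ whose expected weight is at least $0.76\,\omega^{\rm opt}$.*

*Proof.* The running time is polynomial because $\epsilon$ and $R$ are absolute constants. By Lemma 2.1, the output is feasible and has weight at least $f(y)$.

If Step 4 is executed, then $y=\kappa s$, and Theorem 4.4 gives

$$\mathbb Ef(y)\geqslant0.8001\,\omega^{\rm SDP}\geqslant0.8001\,\omega^{\rm opt}.\tag{6.1}$$

Otherwise, conditioning preserves each $z(S)$ in expectation, and smoothing lowers it by at most $22\epsilon$. Theorem 3.2, Lemma 5.1 and $\Omega\leqslant2\omega^{\rm opt}$ give

$$\mathbb Ef(y)\geqslant0.7602(\omega^{\rm SDP}-22\epsilon\Omega)-\epsilon\Omega\geqslant(0.7602-36\epsilon)\,\omega^{\rm opt}\geqslant0.7601\,\omega^{\rm opt}.\qquad\square$$

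**Theorem 6.2.** *If $\tau\geqslant0.865$, the expected weight is at least $0.8\,\omega^{\rm opt}$.*

*Proof.* After the parity adjustment, $u\geqslant0.865m-2\geqslant0.864m$. So Step 4 is executed, and (6.1) applies. □

The proof of Theorem 4.4 is unchanged when variables are replaced by literals. Hence the ratio 0.8 also holds for MAX NAE-SAT without a balance constraint.

Section 3 uses only the pairwise distributions of the signs, whereas Section 4 uses their joint Gaussian structure. We do not know whether an analogue of Lemma 4.3 with nonzero thresholds gives the ratio 0.8 for every $\tau$.

## A Appendix: Proof of Lemma 3.1

Call the two vertices 1 and 2, and drop the subscripts from $X,d,\rho,P$. Put

$$\xi=\mu_1\mu_2,\qquad\sigma=\sigma_1\sigma_2,\qquad t_\pm=\frac{t_1\pm t_2}2,\qquad M=\mathbb E[s_1s_2]=1-2P.$$

Then $X=\xi+\sigma\rho$, $0<\sigma\leqslant1-|\xi|$, and $M=c^2\xi+\operatorname{Cov}(s_1,s_2)$. Part (a) is equivalent to $M\leqslant0.086+0.76X$. Integrating the bivariate normal density with respect to the correlation [9] gives

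$$\operatorname{Cov}(s_1,s_2)=\frac2\pi\int_0^{\arcsin\rho}\exp\Big(-\frac{t_+^2}{1+\sin\phi}-\frac{t_-^2}{1-\sin\phi}\Big)d\phi.\tag{A.1}$$

In particular, $|\operatorname{Cov}(s_1,s_2)|\leqslant|\rho|$.

**Case 1.** $\rho=\cos\theta\geqslant0$, where $0<\theta\leqslant\pi/2$.

The integrand in (A.1) is at most $e_1(\phi)e_2(\phi)$, where $e_i(\phi)=\exp(-t_i^2/(2+2\sin\phi))$. These functions are nondecreasing, so the average of their product over $[0,\pi/2-\theta]$ is at most its average over $[0,\pi/2]$. By (A.1), the average of $e_i^2$ over $[0,\pi/2]$ is $\operatorname{Var}s_i=1-c^2\mu_i^2$. The Cauchy–Schwarz inequality now gives

$$\operatorname{Cov}(s_1,s_2)\leqslant\Big(1-\frac{2\theta}\pi\Big)\sqrt{(1-c^2\mu_1^2)(1-c^2\mu_2^2)}\leqslant\Big(1-\frac{2\theta}\pi\Big)(1-c^2\xi).$$

Thus $\pi P\geqslant(1-c^2\xi)\theta$. Since $|\mu_1-\mu_2|\leqslant2d$ and $1-\xi-2d=\sigma\rho$, we also have

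$$\sigma^2=(1-\xi)^2-(\mu_1-\mu_2)^2\geqslant\sigma\rho\,(1-\xi+2d).\tag{A.2}$$

Multiplying by $\rho/\sigma$ gives $1-\xi-2d\geqslant\rho^2(1-\xi+2d)$, that is, $1-\xi\geqslant2d(2/\sin^2\theta-1)$. With $\psi(\theta)=\theta/\sin^2\theta$, we obtain

$$\pi P\geqslant(0.185-1.63d)\theta+3.26\,d\,\psi(\theta).$$

This bound is affine in $d$, so for (a) it is enough to check $d=2/15$ and $d=1$. These two checks follow, respectively, from

$$\psi(\theta)\geqslant1.289+0.0744\theta,\qquad\psi(\theta)\geqslant0.807+0.4433\theta.\tag{A.3}$$

For $\theta\leqslant1/2$, both hold because $\psi\geqslant1/\theta\geqslant2$. The function $\psi$ is convex, since $\theta/\sin\theta$ has nonnegative Taylor coefficients. Its tangents at $1.2$ and $1.35$ give $\psi\geqslant1.288+0.077\theta$ and $\psi\geqslant0.859+0.413\theta$. These imply (A.3) on $[1/2,\pi/2]$, which proves (a).

Part (b) is trivial for $X\geqslant11/15$, and it follows from (a) for $-0.67\leqslant X\leqslant11/15$. If $X<-0.67$, then $\xi\leqslant X<-0.67$, and (A.2) gives $\rho\leqslant\sigma/3\leqslant(1-|\xi|)/3$. Hence

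$$M-1.188X\leqslant0.373|\xi|+\rho\leqslant0.373.$$

**Case 2.** $\rho=-r<0$, where $r=\sin\alpha$ and $0<\alpha<\pi/2$.

We first bound the thresholds. Let $\beta=\pi c^2/2\in(1,3/2)$ and $t(\mu)=\Phi^{-1}((1+c\mu)/2)$. Put $I=e^{-t^2/2}$ and $I_0=(1-\mu^2)^{\beta/2}$. Differentiating in $\mu$ gives $t'=\sqrt\beta/I$, $II''=-\beta$, and

$$I_0I_0''=-\beta\,\frac{1-(\beta-1)\mu^2}{(1-\mu^2)^{2-\beta}}\leqslant-\beta.$$

The inequality holds because $(1-\mu^2)^{2-\beta}\leqslant1-(2-\beta)\mu^2$ and $2-\beta\geqslant\beta-1$. So $(I-I_0)''\geqslant\beta(I-I_0)/(II_0)$, and $I-I_0$ vanishes at 0 together with its derivative. Gronwall's inequality gives $I\geqslant I_0$. Consequently

$$t_+^2+t_-^2\leqslant\beta\ln(1/\sigma).\tag{A.4}$$

It also follows that $t$ is an odd $\sqrt\beta$-Lipschitz function of $v=\operatorname{artanh}\mu$, because $dt/dv=\sqrt\beta(1-\mu^2)/I$. Put $v_i=\operatorname{artanh}\mu_i$ and $w=\sinh^2((v_1+v_2)/2)$. Then

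$$t_+^2\leqslant\beta w,\qquad1+\xi=\sigma\cosh(v_1+v_2)=\sigma(1+2w).\tag{A.5}$$

The local distribution satisfies $1+X\geqslant|\mu_1+\mu_2|=\sigma\sinh|v_1+v_2|$, which says that $r\leqslant e^{-|v_1+v_2|}$. Also, $\sigma\leqslant1-\xi$ and (A.5) give $\sigma(1+w)\leqslant1$. Therefore

$$w\leqslant\frac{(1-r)^2}{4r},\qquad\xi\leqslant\sigma w\leqslant\frac w{1+w}\leqslant\nu:=\Big(\frac{1-r}{1+r}\Big)^2.\tag{A.6}$$

By (A.1), $-\operatorname{Cov}(s_1,s_2)=\frac2\pi\int_0^\alpha e^{-Q}d\phi$, where

$$Q=\frac{t_+^2+t_-^2}{1+\sin\phi}+\frac{2t_+^2\sin\phi}{\cos^2\phi}.$$

We use $e^{-Q}\geqslant\sigma(1+\ln(1/\sigma)-Q)$, apply (A.4) and (A.5), and integrate. For every $B$, this gives

$$M-BX\leqslant(c^2-B)\xi+\sigma\eta_B(\alpha)+\zeta\,\sigma\ln(1/\sigma)+1.63\,\sigma w(\sec\alpha-1),\tag{A.7}$$

where

$$\zeta=\frac2\pi\int_0^\alpha\Big(\frac\beta{1+\sin\phi}-1\Big)d\phi=c^2\Big(1-\sqrt{\frac{1-r}{1+r}}\Big)-\frac{2\alpha}\pi.$$

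The function $\zeta$ increases until $r=\beta-1$ and then decreases. Evaluating it at $r=\beta-1$ and $r=0.6$ shows that $\zeta\leqslant0.0231$ always, and that $\zeta<0$ for $r\geqslant0.6$.

For (a), take $B=0.76$. By (A.6), (A.7) and $\sigma\ln(1/\sigma)\leqslant1-\sigma$,

$$M-0.76X\leqslant\max\{\eta_{0.76}(\alpha),0.0231\}+0.055\nu+1.63\nu(\sec\alpha-1).$$

Here $\nu$ decreases in $r$, and $\eta_{0.76}$ increases for $r\leqslant0.54$. With $T=\tan(\alpha/2)$ we have

$$\nu(\sec\alpha-1)=\frac{2T^2(1-T)^3}{(1+T)^5}.$$

This increases up to its maximum $54/3125$, attained at $T=1/4$, where $r=8/17$. Each term is thus bounded by an endpoint value or by its maximum, as in Table 5. Every sum is less than $0.086$, which proves (a).

**Table 5** Upper bounds on the three terms

| $r$ | $[0,0.1]$ | $[0.1,0.2]$ | $[0.2,0.3]$ | $[0.3,0.4]$ | $[0.4,1)$ |
|---|---|---|---|---|---|
| first | 0.0231 | 0.0239 | 0.0341 | 0.0421 | 0.0473 |
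| second | 0.0550 | 0.0369 | 0.0245 | 0.0160 | 0.0102 |
| third | 0.0055 | 0.0150 | 0.0229 | 0.0273 | 0.0282 |
| sum | 0.0836 | 0.0758 | 0.0815 | 0.0854 | 0.0857 |

For (b), take $B=1.188$ and substitute $\xi=\sigma(1+2w)-1$ in (A.7):

$$M-1.188X\leqslant0.373+\sigma\big[\eta_{1.188}(\alpha)-0.373+\zeta\ln(1/\sigma)+w(1.63\sec\alpha-2.376)\big].$$

If $r\leqslant0.6$, the coefficient of $w$ is negative and $\eta_{1.188}(\alpha)<0.304$. The right side is then at most

$$0.373+\sigma\big(0.0231\ln(1/\sigma)-0.069\big)\leqslant0.373+0.0231\,e^{-1-0.069/0.0231}<0.374.$$

If $r\geqslant0.6$, then $\zeta<0$, and (A.6) gives $w\leqslant\cos^4\alpha/(4r(1+r)^2)\leqslant\cos^4\alpha/6.144$. Hence

$$w(1.63\sec\alpha-2.376)\leqslant\max_{b\geqslant0}\frac{b^3(1.63-2.376b)}{6.144}<0.0091.$$

By Table 2, the bracket is at most $0.3631-0.373+0.0091<0$. This proves (b). □
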